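# The Cost of Covering the Parameter Space of Markov Models

Claude

*Autonomous unpublished manuscript*

### Random Boxes, Lower Bounds, and the Limits of Splitting

**Abstract.** Approximate parameter synthesis covers most of the parameter space of a Markov model by boxes on which a specification provably holds or provably fails. Its cost depends on which boxes are handed to the region verifier, a choice made today by heuristics. This paper determines what that choice costs.

Consider a rectangular space of $d$ parameters and a verifier, such as parameter lifting, that decides every sub-box of a box it decides. Suppose that some $s$ decided boxes cover a fraction $c$, and let $L=\ln(s/\varepsilon)$. We give a randomised algorithm that covers $c-\varepsilon$ with $(s/\varepsilon)\,e^{O(\Phi)}$ verifier calls, where $\Phi=\sqrt{dL}$ for $L\le d$ and $\Phi=d\ln(eL/d)$ otherwise. Its candidate boxes do not depend on the model.

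Three lower bounds accompany the algorithm. (a) For constant $\varepsilon$, $d\ge2$ and large $s$, the order of $\Phi$ is optimal among algorithms that use the verifier as a black box. (b) Under the randomised Exponential Time Hypothesis, and for $\ln s=\Theta(d^a)$ with fixed rational $0\le a<1$, full access to the model does not improve the order of this exponent in the running time. (c) On some chains every partition into boxes has size $e^{\Omega(d/\log d)}$, while our algorithm makes $e^{O(\sqrt{d\log d})}$ calls.

**Keywords:** Parameter Synthesis · Markov Chains · Parameter Lifting · Query Complexity

## 1 Introduction

**Parametric models.** In a parametric Markov chain (pMC) or Markov decision process (pMDP), transition probabilities depend on unknown quantities such as failure rates. A designer wants to know which values of these quantities satisfy a specification. The exact answer is a complicated semi-algebraic set. Tools therefore return boxes that are proved accepting or rejecting and that fill a prescribed fraction of the parameter space.

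**Choosing regions.** Junges et al. [1] divide this task between two components. A *verifier* tries to decide a given box. A *refinement loop* proposes boxes and splits those on which the verifier fails. They develop several splitting heuristics, observe large differences between them, and name better covering techniques as future work.

No loop can be fast if the verifier decides only tiny boxes. The meaningful question is relative: *if a few verifiable boxes would suffice, how much work does it take to find a cover?*

**Example 1.** Let the parameter space be $[0,1]^d$. Suppose that the verifier decides the box given by $y_i\ge 1/\sqrt d$ for all $i$ in an unknown set of $\sqrt d$ coordinates. This box has volume about $1/e$. Halving every axis creates $2^d$ candidates, and guessing the unknown set takes $e^{\Theta(\sqrt d\log d)}$ attempts. Now take the bounding box of $\sqrt d$ random points. It trims every axis slightly, has expected volume about $e^{-2\sqrt d}$, and lies inside the unknown box with probability about $e^{-\sqrt d}$.

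### 1.1 Problem statement

> **The covering problem.** Some unknown $s$ boxes, each decided by a given verifier, cover a fraction $c$ of the parameter space. Find decided boxes that cover a fraction $c-\varepsilon$, using few verifier calls.

Both families of boxes may overlap. We assume that the verifier is *hereditary*: if it decides a box, it decides all sub-boxes. Parameter lifting and exact region verification have this property.

### 1.2 Solution approach

Our algorithm verifies bounding boxes of $k$ independent random points. The distribution of such a box is meaningful for every real $k>1$. Small $k$ makes the box likely to fit inside a verifiable box, while large $k$ makes it reach into the corners. We quantify this trade-off by an inequality that depends neither on the shape nor on the volume of the verifiable box. Optimising $k$ leads to the function

$$
\Phi(d,L)=\begin{cases}\sqrt{dL}&\text{if }L\le d,\\ d\ln(eL/d)&\text{if }L\ge d.\end{cases}
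$$

### 1.3 Overview of the paper

Sections 2 and 3 fix the models and the problem. Section 4 presents the algorithm. Sections 5–7 prove the three lower bounds. Section 8 discusses related work, and Section 9 concludes.

### 1.4 Contributions of this paper

For constant $\varepsilon$, $d\ge 2$ and large $s$, the worst-case number of black-box calls to a hereditary verifier needed for the covering problem is

$$s\cdot e^{\Theta(\Phi(d,\ln s))}$$

(Theorems 1 and 2). For fixed $d$, the overhead over the best cover is thus polylogarithmic in $s$. If the best cover has size subexponential in $d$, so does the number of calls. To our knowledge, no earlier region selection method for parametric Markov models has a guarantee relative to the best cover.

Theorem 3 treats parameter lifting itself, on acyclic pMCs with $\ln s=\Theta(d^a)$ for fixed rational $0\le a<1$. Under the randomised Exponential Time Hypothesis, the exponent $\sqrt{d\ln s}$ remains optimal up to a constant when the algorithm may inspect the model and spend a polynomial factor in its size.

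Theorem 4 is unconditional. It shows that no method returning a partition into boxes achieves our guarantee. This includes every splitting heuristic for the loops of [1].

All results are asymptotic, and we report no experiments.

## 2 Preliminaries

### 2.1 Models and regions

A pMDP is a finite MDP whose transition probabilities are rational functions of parameters $p_1,\dots,p_d$. A pMC has one action per state. A pMC is *simple* if every state has either a constant distribution or two successors with probabilities $p_i$ and $1-p_i$. It is *acyclic* if its only cycles are self-loops at absorbing states. We write $|\mathcal D|$ for the encoding size of a pMC $\mathcal D$.

The parameter space is a product of closed intervals, which we rescale to $[0,1]^d$. Points of the rescaled space are written $y$, and $\operatorname{vol}$ denotes Lebesgue measure. A *box* is a set $\prod_i[a_i,b_i]\subseteq[0,1]^d$ with $a_i<b_i$. Its *lower corner* is $(a_1,\dots,a_d)$. The *coverage* of a family of boxes is the volume of their union.

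Fix a specification $\varphi$, for example $\mathbb P_{\le\lambda}(\lozenge T)$. For pMDPs, also fix whether $\varphi$ must hold under all strategies (demonic) or under some strategy (angelic). A box is *accepting* if all its points satisfy $\varphi$, and *rejecting* if none does.

We write $[d]=\{1,\dots,d\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition. We use $1-x\ge e^{-2x}$ for $0\le x\le\frac12$. We also use Hoeffding's inequality: the mean of $K$ independent $\{0,1\}$-variables exceeds its expectation by $\Delta$ or more with probability at most $e^{-2K\Delta^2}$, and likewise in the other direction.

### 2.2 Parameter lifting

Parameter lifting [1, 2] applies to reachability specifications under two assumptions. First, the parameter space is graph preserving: every instantiation is a Markov model, and no transition vanishes. Second, the model is locally monotone: the probabilities of each state and action are quotients of multilinear polynomials with a common denominator. Simple pMCs on $[\frac14,\frac34]^d$ satisfy both.

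For a pMC $\mathcal D$ and a box $Q$, the MDP $\mathsf{sub}_Q(\mathcal D)$ lets each state set each of its parameters to either endpoint given by $Q$. Parameter lifting accepts $Q$ if all strategies of this MDP satisfy $\varphi$. It rejects $Q$ if all satisfy $\neg\varphi$.

For a pMDP $\mathcal M$, it accepts if the acceptance test succeeds on the induced pMC $\mathcal M^\sigma$ for all (demonic) or some (angelic) memoryless strategies $\sigma$. Rejection is dual. For simple pMCs, a call takes polynomial time by linear programming.

## 3 Formal Problem Statement

**Definition 1 (Verifier).** A *verifier* $V$ maps boxes to *accept*, *reject* or *unknown*. It accepts only accepting boxes and rejects only rejecting boxes. It *decides* a box if its answer is not *unknown*. It is *hereditary* if it decides every sub-box of a decided box.

Exact verification is clearly hereditary.

**Lemma 1.** *Under the assumptions of Section 2.2, parameter lifting is hereditary.*

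*Proof.* By [1, Sections 7.2 and 7.3], the maximal reachability probability in $\mathsf{sub}_Q(\mathcal D)$ equals the maximum over all chains in which each state is instantiated with its own point of $Q$. The same holds for the minimum: take as targets the states that cannot reach the absorbing set $T$. Shrinking $Q$ therefore cannot increase the maximum or decrease the minimum. For pMDPs, apply this to each $\mathcal M^\sigma$. ∎

**Definition 2 (Cover number).** The *cover number* $s_V(c)$ is the least size of a family of boxes decided by $V$ with coverage at least $c$. For parameter lifting we write $s_{\mathrm{PL}}(c)$.

> **The formal covering problem.** Given a hereditary verifier $V$, and rationals $c\in(0,1]$ and $\varepsilon\in(0,\frac12]$ with $s_V(c)<\infty$, find boxes decided by $V$ with coverage at least $c-\varepsilon$.

The unions of the accepted and of the rejected boxes are the regions $R_a$ and $R_r$ of the approximate synthesis problem in [1].

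## 4 Covering by Random Boxes

**Theorem 1.** *Let $V$ be hereditary and $s=s_V(c)<\infty$. Algorithm 1 below, which is not given $s$, returns only boxes decided by $V$. With probability at least $2/3$, it returns coverage at least $c-\varepsilon$ after at most*

$$\frac s\varepsilon\cdot\exp\big(O(\Phi(d,\ln(s/\varepsilon)))\big)$$

*calls, and its remaining work is polynomial in this bound. The implied constant is absolute.*

### 4.1 The candidate distribution

**Definition 3 ($\theta$-box).** For $\theta>0$, a *$\theta$-interval* is a random interval $[a,b]$ with density $\theta(\theta+1)(b-a)^{\theta-1}$ on $0\le a<b\le1$. A *$\theta$-box* is a product of $d$ independent $\theta$-intervals.

For integer $\theta$, this is the bounding box of $\theta+1$ uniform points. In general, the length has distribution $\mathrm{Beta}(\theta,2)$. With independent uniform $U_1,U_2,U_3\in[0,1]$, one may take length $\ell=U_1^{1/\theta}U_2^{1/(\theta+1)}$ and left endpoint $(1-\ell)U_3$.

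**Lemma 2 (Filling a box from inside).** *Let $Q_1,\dots,Q_N$ be independent $\theta$-boxes. For every box $B$,*

$$
\mathbb E\,\operatorname{vol}\Big(B\setminus\bigcup_{j:\,Q_j\subseteq B}Q_j\Big)\ \le\ N^{-1/(1+\theta)}\Big(1+\frac{\pi^2}{3\theta^2}\Big)^{d}.
$$

*Proof.* Put $k=1+\theta$ and $\alpha=1/k$. Integrating the density shows that a $\theta$-interval $I$ lies in a given interval $J\subseteq[0,1]$ of length $\ell$ with probability $\ell^k$.

Let $x\in J$ have relative position $r\in(0,1)$ in $J$. Subtracting the cases in which $I$ lies to the left or to the right of $x$ gives

$$\Pr(x\in I\subseteq J)=\ell^k g(r),\qquad g(r)=1-r^k-(1-r)^k.$$

For a point $y\in B$ with relative coordinates $r_1,\dots,r_d$, we obtain

$$q(y):=\Pr(y\in Q_1\subseteq B)=\operatorname{vol}(B)^k\prod_i g(r_i).$$

This point is missed with probability

$$(1-q(y))^N\le\min\{1,(Nq(y))^{-1}\}\le (Nq(y))^{-\alpha}.$$

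Integrate over $B$. Since $k\alpha=1$, the factor $\operatorname{vol}(B)^{-k\alpha}$ cancels the Jacobian $\operatorname{vol}(B)$. The expected missed volume is thus at most $N^{-\alpha}A^d$, where $A=\int_0^1g(r)^{-\alpha}dr$.

For $r\le\frac12$ we have $r^k+(1-r)^k\le(1-r)^\theta\le e^{-\theta r}$. By symmetry and the substitution $t=1-e^{-\theta r}$,

$$
A-1\le2\int_0^\infty\!\big((1-e^{-\theta r})^{-\alpha}-1\big)dr
=\frac2\theta\int_0^1\frac{t^{-\alpha}-1}{1-t}\,dt
=\frac2\theta\sum_{n\ge1}\frac{\alpha}{n(n-\alpha)}.
$$

Finally, $n-\alpha\ge n(1-\alpha)$ and $\alpha/(1-\alpha)=1/\theta$. Hence $A\le1+\pi^2/(3\theta^2)$. ∎

**Example 2.** Let $L=\ln(s/\varepsilon)$ and $\theta=\pi\sqrt{d/(3L)}$. Take $N\ge(s/\varepsilon)^2\exp\big(\frac{2\pi}{\sqrt3}\sqrt{dL}\big)$. These $N$ random boxes fill any $s$ fixed boxes from inside, up to expected volume $\varepsilon$.

### 4.2 The algorithm

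For $j\ge1$, define

$$
\theta_j=\begin{cases}\lceil\sqrt{d/j}\,\rceil&\text{if }j\le d,\\ 1/\lceil j/d\rceil&\text{if }j>d.\end{cases}
$$

Let $N_j$ be an integer between $2^je^{10\Phi(d,j)}$ and twice that number.

> **Algorithm 1 (Random covering).** For $j=1,2,\dots$:
>
> 1. Draw $N_j$ independent $\theta_j$-boxes.
> 2. Move each endpoint inwards, by at most $2^{-j}/(2dN_j)$, to a dyadic rational. Drop boxes that become empty or degenerate.
> 3. Call $V$ on each box, and keep those that are decided.
> 4. Draw $\lceil8(j+3)/\varepsilon^2\rceil$ fresh uniform points. If at least a fraction $c-\varepsilon/2$ of them lie in kept boxes, return all kept boxes.

*Proof of Theorem 1.* We first show, for $\theta=\theta_j$, that

$$\theta j+(1+\theta)\,d\ln(1+4/\theta^2)\le10\,\Phi(d,j).\tag{1}$$

If $j\le d$, then $1\le\sqrt{d/j}\le\theta\le2\sqrt{d/j}$. The two terms are at most $2\sqrt{dj}$ and $8d/\theta\le8\sqrt{dj}$. If $j>d$, then $d/(2j)\le\theta\le d/j$. The two terms are at most $d$ and $2d\ln(17j^2/d^2)\le6d\ln(ej/d)$.

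By (1), $N_j\ge\big(2^j(1+4/\theta^2)^d\big)^{1+\theta}$. The bound of Lemma 2 in stage $j$ is therefore at most $2^{-j}$.

Fix decided boxes $B_1,\dots,B_s$ with coverage at least $c$. By heredity, every candidate inside some $B_i$ is decided. Rounding removes volume at most $2^{-j}$ in total. So the expected volume of $\bigcup_iB_i$ left uncovered by stage $j$ is at most $(s+1)2^{-j}$.

For $j^*=\lceil\log_2(48s/\varepsilon)\rceil$, this is at most $\varepsilon/24$. By Markov's inequality, the boxes of stage $j^*$ have coverage at least $c-\varepsilon/4$ with probability at least $5/6$.

By Hoeffding's inequality, the estimate in stage $j$ errs by more than $\varepsilon/4$ with probability at most $2e^{-j-3}$. These probabilities sum to less than $1/6$. With probability at least $2/3$, the algorithm therefore stops by stage $j^*$ and returns coverage at least $c-3\varepsilon/4$.

It then makes at most $2^{j^*+2}e^{10\Phi(d,j^*)}$ calls. The function $\Phi(d,L)$ increases in $L$, the ratio $\Phi(d,L)/L$ decreases, and $j^*=O(\ln(s/\varepsilon))$. Hence $\Phi(d,j^*)=O(\Phi(d,\ln(s/\varepsilon)))$. Constant factors are absorbed because $\Phi(d,\ln(s/\varepsilon))\ge\sqrt{d\ln2}$.

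Steps 1 and 2 need only $\mathrm{poly}(d,j)$ bits of each uniform variable, and step 4 compares points with boxes. This gives the bound on the remaining work. ∎

**Remark 1.** Randomness affects the coverage and the running time. The verdict on every returned box is always correct.

## 5 Optimality for Black-Box Verifiers

A *black-box algorithm* may be adaptive and randomised, and may know $d$ and $s$. It learns about the instance only by calling $V$. Its coverage is that of the queried boxes that $V$ has decided.

**Theorem 2.** *There are constants $\gamma>0$ and $s_0$ with the following property. Let $d\ge2$ and $s\ge s_0$. For every black-box algorithm making at most $s\,e^{\gamma\Phi(d,\ln s)}$ calls, there is a hereditary verifier $V$ with $s_V(0.99)\le s$ on which the algorithm reaches coverage $0.01$ with probability at most $1/8$.*

The verifiers below belong to a model in which every point satisfies the specification. Sampling the model or asking for counterexamples therefore does not help. Each verifier decides all small boxes, and this conceals a few large ones.

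**Lemma 3 (Hiding boxes).** *Let $\mathcal B$ be a finite set of boxes of volume $v$. Let $0<q\le1$, $\rho\ge1$ and $s\ge10q|\mathcal B|$. Suppose that*

1. *outside a set of volume $1/2000$, every point lies in at least $10/q$ members of $\mathcal B$, and*
2. *every box of volume greater than $v/\rho$ lies in at most $1/(q\rho)$ members of $\mathcal B$.*

*Then the conclusion of Theorem 2 holds for algorithms making at most $\rho/(1000v)$ calls.*

*Proof.* Mark each member of $\mathcal B$ independently with probability $q$. Let $V$ accept a box if it has volume at most $v/\rho$ or lies in a marked member. Otherwise $V$ answers *unknown*. This verifier is hereditary.

The expected volume outside the marked members is at most $1/2000+e^{-10}<10^{-3}$. The expected number of marked members is at most $s/10$. By Markov's inequality, $s_V(0.99)\le s$ with probability at least $0.8$.

Charge a query of volume at most $v/\rho$ its own volume. For a larger query, *inspect* all members containing it, and charge $v$ for each marked member that is inspected for the first time. The total charge bounds the algorithm's coverage.

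Earlier answers depend only on members already inspected. Each new member is therefore marked with conditional probability $q$. By condition 2, every query has expected charge at most $v/\rho$. The expected coverage is at most $10^{-3}$, so coverage $0.01$ has probability at most $0.1$.

Conditioned on $s_V(0.99)\le s$, this probability is at most $1/8$. Some verifier satisfying the condition attains this bound. ∎

*Proof of Theorem 2.* Let $L=\ln s$, which we may assume to be large.

**Case 1: $L\le10^{-4}d$.** Choose a rational $t$ between $\frac14\sqrt{L/d}$ and $\frac12\sqrt{L/d}$, and put $n=\lfloor td/5\rfloor$. Then $t\le1/200$, and $n$ is large. Let $\mathcal B$ consist of the boxes

$$B_H=\{y\mid y_i\ge t\text{ for all }i\in H\},\qquad H\subseteq[d],\ |H|=n.$$

Set $v=(1-t)^n$, $\rho=2^n$ and $q=10e^{8tn}/\binom dn$. We have $q\le1$, because $10e^{8tn}\le2^n\le\binom dn$. Also $10q|\mathcal B|=100e^{8tn}\le100e^{0.4L}\le s$.

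By Chebyshev's inequality, all points outside a set of volume $1/(td)\le 1/2000$ have at most $2td$ coordinates below $t$. Such a point lies in at least

$$\binom dn\prod_{i<n}\Big(1-\frac{2td}{d-i}\Big)\ge\binom dn(1-4t)^n\ge\frac{10}q$$

members. This is condition 1.

Consider a box of volume greater than $v/\rho\ge3^{-n}$, and let $h$ of its lower endpoints be at least $t$. Then $e^{-th}>3^{-n}$, so $h\le d/4$. The box lies in $\binom hn\le4^{-n}\binom dn\le1/(q\rho)$ members. This is condition 2.

Lemma 3 thus applies to algorithms making at most $2^n/1000$ calls. Since $n\ge\sqrt{dL}/20-1$ and $L\le\sqrt{dL}/100$, this number is at least $s\,e^{0.02\sqrt{dL}}$.

**Case 2: $L>10^{-4}d$.** Put $l=\lfloor\log_2(s/100)\rfloor$ and $M_j=\binom{j+d-1}{d-1}$. Let $\mathcal B$ consist of all products of dyadic intervals with volume $v=2^{-l}$. Almost every point lies in exactly $M_l$ members, and $|\mathcal B|=2^lM_l$. With $q=10/M_l$, condition 1 holds and $10q|\mathcal B|\le s$.

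Take $\rho=2^u$ for an integer $u$ chosen below, and consider a box of volume greater than $2^{-l-u}$. Let $2^{-l_i}$ be the length of the smallest dyadic interval containing its $i$-th side. Then $\sum_il_i<l+u$. A member containing the box is obtained by lowering these levels by a total of $\sum_il_i-l<u$. There are at most $M_u$ such members. Condition 2 and $q\le1$ thus follow from

$$M_l/M_u\ge10\cdot2^u.\tag{2}$$

If $x=l/d\ge10^4$, take $u=\lfloor\frac d8\log_2x\rfloor$. Then

$$\frac{M_l}{M_u}=\prod_{j=1}^{d-1}\frac{l+j}{u+j}\ge\Big(\frac l{u+d}\Big)^{d-1}\ge x^{(d-1)/2}\ge x^{d/4}\ge10\cdot2^u.$$

Otherwise $d=\Theta(L)$, and we take $u=\lfloor\min\{l/2,(d-1)/6\}\rfloor$. Then

$$\frac{M_l}{M_u}\ge\prod_{j=u+1}^{2u}\Big(1+\frac{d-1}j\Big)\ge4^u\ge10\cdot2^u.$$

In both subcases (2) holds, $u=\Omega(\Phi(d,L))$, and $u$ is large when $s_0$ is. Lemma 3 applies to algorithms making at most $2^{l+u}/1000\ge s\,2^{u/2}$ calls. ∎

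## 6 Optimality with Access to the Model

The verifiers of Section 5 are artificial. A tool knows the chain and can examine the values and strategies computed by parameter lifting. We now show that, with many parameters, this does not improve the worst-case exponent.

The *randomised Exponential Time Hypothesis* (rETH) [20, 21] states that, for some $\delta>0$, no randomised algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$ with error at most $1/3$.

In this section and the next, the parameter space is $[\frac14,\frac34]^d$, so $p_i=\frac14+\frac12y_i$. The specification is $\varphi=\mathbb P_{\le1/2}(\lozenge T)$.

**Theorem 3.** *Assume rETH. There is $\gamma>0$ such that, for every rational $a\in[0,1)$ and every $K$, no randomised algorithm does the following.*

*Given an acyclic simple pMC $\mathcal D$ with $d$ parameters and an integer $s\ge s_{\mathrm{PL}}(0.99)$ with $\ln s=\Theta(d^a)$, it runs in time*

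$$(|\mathcal D|\,s)^K\cdot e^{\gamma\sqrt{d\ln s}}$$

*and, with probability at least $2/3$, lists boxes that are each accepting or rejecting and have coverage at least $0.01$.*

On the same inputs, Algorithm 1 reaches coverage $0.98$ in time $\mathrm{poly}(|\mathcal D|)\,e^{O(\sqrt{d\ln s})}$, with probability at least $2/3$.

### 6.1 From monotone formulas to chains

**Lemma 4 (Encoding).** *Let $F(z_1,\dots,z_d)$ be a formula over $\wedge$, $\vee$ and constants, with $\ell$ leaves. Let $0<t_0<t_1<1$ be rational, and put $m=\lceil8(t_1-t_0)^{-2}\ln(4\ell)\rceil$. One can construct an acyclic simple pMC with $O(\ell m^2)$ states, in time polynomial in this bound and the input size, such that:*

1. *Let $y\in[0,1]^d$ and $z_i=\mathbf 1[y_i<t_1]$. If $F(z)=0$, then $y$ satisfies $\varphi$, and parameter lifting accepts every box with lower corner $y$.*
2. *Let $y\in[0,1]^d$ and $z_i=\mathbf 1[y_i\le t_0]$. If $F(z)=1$, then $y$ violates $\varphi$.*

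*Proof.* The chain evaluates $F$ from left to right and leaves each gate as soon as its value is known. The current leaf and its value determine the next leaf or the final result.

To evaluate a leaf labelled $z_i$, the chain tosses a coin of bias $p_i$ exactly $m$ times. The leaf gets value $1$ if the fraction of heads is below $(1+t_0+t_1)/4$. A state records the leaf, the number of tosses and the number of heads. The target is reached if the final result is $1$.

For claim 1, fix any strategy of the lifted MDP, or the instantiation $y$ itself. At a leaf with $z_i=0$, every toss shows heads with conditional probability at least $\frac14+\frac12t_1$. This exceeds the threshold by $(t_1-t_0)/4$. By comparison with independent tosses and Hoeffding's inequality, the leaf gets value $1$ with probability at most $1/(4\ell)$.

So, with probability at least $3/4$, no visited leaf gets a value larger than its value under $z$. By monotonicity, the result is then $0$. The reachability probability is at most $1/4$.

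For claim 2, the symmetric argument gives reachability probability at least $3/4$. ∎

### 6.2 Hiding a satisfying assignment

Let $\psi$ be a 3-CNF formula. By padding, it has $n=b^2$ variables with $b$ large. Put

$$\sigma=\lceil n^{2a/(1+a)}\rceil,\qquad d=2\lceil n^2/\sigma\rceil,\qquad s=2^{22\sigma},\qquad t=\sigma/n.$$

Then $\sigma=o(n)$, $\ln s=\Theta(d^a)$, and

$$2n\le d\le2n^2,\qquad td\ge2n,\qquad\sqrt{d\ln s}\le8n.\tag{3}$$

Divide the variables into $b$ blocks of size $b$. Identify an assignment of a block with an integer $0\le v<2^b$. For every block $j$ and value $v$, let $S_{j,v}\subseteq[d]$ consist of $3b$ independent uniform draws.

Say that $(j,v)$ *survives* a vector $z\in\{0,1\}^d$ if $z$ vanishes on $S_{j,v}$. Call the system $S$ *good* if fewer than $d$ pairs survive each $z$ with at most $d/2$ zeros. A union bound over $z$ and over sets of $d$ pairs gives

$$\Pr(S\text{ is not good})\le2^d(b2^b)^d\,2^{-3bd}=(2b\,4^{-b})^d.\tag{4}$$

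For a clause $C$, let $J(C)$ be the set of at most three blocks that it meets. Define the monotone formula

$$
G_S(z)=\bigvee_{m}\ \bigwedge_{r\in\mathbb Z_m^{\,b}}\ \bigvee_{C\in\psi}\ \bigwedge_{(v_j)}\ \bigvee_{j\in J(C)}\ \bigvee_{i\in S_{j,v_j}}z_i .
$$

Here $m$ ranges over the first $bd^2$ primes. The inner conjunction ranges over the tuples $(v_j)_{j\in J(C)}$ that satisfy $C$ and have $v_j\equiv r_j\pmod m$. An empty conjunction is $1$. The primes are bounded by a polynomial in $n$, so $G_S$ has size $2^{O(\sqrt n\log n)}$.

**Lemma 5.**

1. *If $w=(w_1,\dots,w_b)$ satisfies $\psi$ and $z$ vanishes on $H_S(w)=\bigcup_jS_{j,w_j}$, then $G_S(z)=0$.*
2. *If $\psi$ is unsatisfiable, $S$ is good and $z$ has at most $d/2$ zeros, then $G_S(z)=1$.*

*Proof.* For claim 1, given $m$, take $r_j=w_j\bmod m$. For every clause $C$, the restriction of $w$ occurs in the inner conjunction, and its disjunction is $0$.

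For claim 2, fewer than $d$ distinct integers occur as values of surviving pairs. The product of their pairwise differences has absolute value below $2^{bd^2}$. Some prime $m$ in our range does not divide it, so these integers are distinct modulo $m$.

Fix any $r\in\mathbb Z_m^b$. Each block $j$ has at most one surviving value congruent to $r_j$. Let $w_j$ be that value if it exists, and arbitrary otherwise. The assignment $w$ violates some clause $C$.

Every tuple in the inner conjunction for $C$ satisfies $C$, so it has $v_j\ne w_j$ for some $j\in J(C)$. Since $v_j\equiv r_j$, the pair $(j,v_j)$ does not survive. The disjunction of this tuple is therefore $1$. ∎

### 6.3 The reduction

*Proof of Theorem 3.* Draw independent systems $S^1,\dots,S^s$. By (3) and (4), all are good with probability $1-o(1)$. Put

$$F=\mathrm{Maj}\wedge G_{S^1}\wedge\dots\wedge G_{S^s},$$

where $\mathrm{Maj}(z)=1$ if $z$ has at least $d/2$ ones. Splitting the variables into halves recursively gives a monotone formula for $\mathrm{Maj}$ of size $d^{O(\log d)}$.

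Apply Lemma 4 with $t_1=t$ and $t_0=t/2$. The resulting pMC $\mathcal D$ is constructed in time $2^{o(n)}$.

Run the supposed algorithm on $(\mathcal D,s)$, stopping it at its time bound. By (3), this bound is at most $\tau=2^{o(n)}e^{8\gamma n}$. For each listed box with lower corner $y$, form the *pattern* $z_i=\mathbf 1[y_i\le t/2]$. Answer "satisfiable" exactly if some pattern has at most $d/2$ zeros and $F(z)=0$.

*Suppose that $\psi$ is unsatisfiable.* If all systems are good, Lemma 5 shows that no such pattern exists. The answer is then correct, whatever the algorithm lists.

*Suppose that $w$ satisfies $\psi$.* By Lemmas 4 and 5, parameter lifting accepts the boxes

$$B_h=\{y\mid y_i\ge t\text{ for all }i\in H_{S^h}(w)\},\qquad h\in[s].$$

By Chebyshev's inequality, all points outside a set of volume $1/(td)\le1/(2n)$ have at most $2td$ coordinates below $t$. Each set $H_{S^h}(w)$ consists of $3n$ independent draws. Such a point therefore lies in $B_h$ with probability at least $(1-2t)^{3n}\ge e^{-12\sigma}$, independently for each $h$.

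Since $se^{-12\sigma}\ge24$, the expected volume outside $\bigcup_hB_h$ is at most $1/(2n)+e^{-24}\le10^{-4}$. Hence $s_{\mathrm{PL}}(0.99)\le s$ with probability at least $0.99$. The algorithm thus succeeds with overall probability at least $0.66$.

By Lemma 4 and the conjunct $\mathrm{Maj}$, a point violating $\varphi$ has at least $d/2$ coordinates below $t$. By Markov's inequality, these points have volume at most $2t=o(1)$. A successful output therefore contains an accepting box of volume at least $1/(200\tau)$. For $\gamma\le1/32$ and large $n$, this exceeds $e^{-n/2}$.

If the pattern of this box had more than $d/2$ zeros, its volume would be at most $(1-t/2)^{d/2}\le e^{-n/2}$. So it has at most $d/2$ zeros. Its lower corner satisfies $\varphi$, so Lemma 4 gives $F(z)=0$. We answer "satisfiable".

Run the whole procedure twice, and answer "satisfiable" if either run does. The error is below $1/3$, and the time is $2^{o(n)}e^{O(\gamma n)}$ with an absolute implied constant. For sufficiently small $\gamma$, this contradicts rETH. ∎

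## 7 Partitions Can Be Exponentially Larger

A splitting loop returns boxes with disjoint interiors. The next theorem limits all such methods, even with an exact verifier and optimal splits.

**Theorem 4.** *For infinitely many $d$, there is an acyclic simple pMC with $d$ parameters and $d\,(\log d)^{O(1)}$ states such that:*

1. *$s_{\mathrm{PL}}(0.99)=O(d/\log d)$.*
2. *Every family of accepting or rejecting boxes with disjoint interiors and coverage at least $0.01$ has $e^{\Omega(d/\log d)}$ members.*

On these chains, Algorithm 1 reaches coverage $0.98$ with $e^{O(\sqrt{d\log d})}$ calls, with probability at least $2/3$.

*Proof.* For large $w$, let $m=6\cdot2^w$ and $d=mw$. Divide the coordinates into groups $I_1,\dots,I_m$ of size $w$. Apply Lemma 4 to

$$F=\bigwedge_{j=1}^m\bigvee_{i\in I_j}z_i,\qquad t_1=\tfrac12,\qquad t_0=\tfrac12-\tfrac1{2w}.$$

Parameter lifting accepts the $m$ boxes $\{y\mid y_i\ge\frac12\text{ for all }i\in I_j\}$. They miss volume $(1-2^{-w})^m\le e^{-6}<1/200$. This proves claim 1.

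All rejecting boxes lie in the missed set. A family as in claim 2 therefore contains accepting boxes $Q_1,\dots,Q_N$ of total volume at least $c_0=1/200$. We construct a probability measure that gives every large accepting box much more mass than its volume.

Let $C=[t_0,1]^w$ and $\beta=\operatorname{vol}(C)\le e\,2^{-w}$. Put $\kappa=e\beta/c_0^2$, which is at most $1/4$ for large $w$. Let $\nu$ be the distribution on $[0,1]^w$ that is uniform on $C$ with probability $\kappa$ and uniform on $[0,1]^w$ otherwise. Let $\mu=\nu^m$, with one factor per group.

Consider a box $P\subseteq[0,1]^w$ with side lengths $\ell_i$, and put $\lambda=-\ln\operatorname{vol}(P)\ge\sum_i(1-\ell_i)$. The sides of $C$ have length at least $1/2$. A uniform point of $C$ therefore lies outside $P$ with probability at most $2\lambda$. Using $\operatorname{vol}(P)\le1$, we get

$$\frac{\nu(P)}{\operatorname{vol}(P)}\ge1-\kappa\min\{1,2\lambda\}\ge e^{-4\kappa\lambda}=\operatorname{vol}(P)^{4\kappa}.\tag{5}$$

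If $P\subseteq C$, the same ratio is at least $\kappa/\beta$.

Now let $Q$ be an accepting box. Applying claim 2 of Lemma 4 to its lower corner shows that its factor in some group lies inside $C$. Use the bound $\kappa/\beta$ for this group and (5) for all others. This gives

$$\mu(Q)\ge\frac\kappa\beta\operatorname{vol}(Q)^{1+4\kappa}.$$

The boxes $Q_i$ have disjoint interiors, and their boundaries have $\mu$-measure zero. By convexity and $4\kappa\le1$,

$$1\ge\sum_{i=1}^N\mu(Q_i)\ge\frac\kappa\beta\,N\Big(\frac{c_0}N\Big)^{1+4\kappa}\ge e\,N^{-4\kappa}.$$

Hence $N\ge e^{1/(4\kappa)}=e^{\Omega(2^w)}=e^{\Omega(d/\log d)}$. ∎

## 8 Related Work and Discussion

**Parameter space partitioning.** Rectangular refinement for parametric Markov models appears in [3, 4, 2] and is treated systematically in [1]. Later work exploits monotonicity [5], tightens the lifted abstraction [6], or uses supermartingale certificates as the verifier [7]. Such improvements complement ours: a stronger verifier lowers $s_V$, and Theorem 1 applies whenever it is hereditary. For finite families of chains, counterexample-driven synthesis [8] already prunes overlapping sets of instances.

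**Complexity.** Deciding whether some instantiation of a pMC meets a non-strict reachability bound is complete for the existential theory of the reals [9]. The problem is polynomial for a fixed number of parameters [10]. Those results concern deciding one region. In Theorem 3 each verifier call takes polynomial time, and the difficulty lies in choosing the regions.

**Sampling.** Scenario methods [11, 12] give statistical guarantees about most parameter values. They do not prove the specification on any particular box. Algorithm 1 uses samples only to propose boxes and to estimate coverage.

**Learning theory.** The closest earlier bounds concern DNF formulas with $s$ terms on $d$ Boolean variables. Exponents of order $\sqrt{d\log s}$, up to logarithmic factors, occur in algorithms that learn such formulas with DNF hypotheses [13, 14, 15]. Nearly matching query lower bounds are given in [13, 15]. Case 1 of Theorem 2 is a continuous relative of arguments that hide a long random term. Generalising a few random examples to the smallest concept containing them is also a standard device.

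Those results concern exact or distribution-free learning. Under the uniform measure on the Boolean cube, terms of non-negligible mass are short and can be enumerated in quasi-polynomial time [16]. A continuous box can instead restrict many coordinates slightly and still have large volume. Lemma 2 handles this without a logarithmic loss in the exponent, and it covers all ratios between $d$ and $\ln s$.

**Lower-bound techniques.** Section 6.2 adapts two ideas from the inapproximability of minimum-weight monotone satisfiability. The set system with few survivors plays the role of the dispersers used by Umans [17]. Hashing the survivors to keep the formula monotone follows Marx [18]. The formula in Section 7 is the dual of the tribes function of Ben-Or and Linial [19].

## 9 Conclusion and Future Work

For hereditary verifiers, constant coverage loss, $d\ge2$ and large $s$, the black-box cost of covering a rectangular parameter space is $s\,e^{\Theta(\Phi(d,\ln s))}$. Model-independent random boxes attain this bound, and partitions cannot. Under rETH, inspecting the model does not improve the order of the exponent in the regimes of Theorem 3.

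**Future work.** Algorithm 1 may return far more than $s$ boxes, and it does not produce complete covers. Our constants are far from tight. In particular, we do not know whether $2\pi/\sqrt3$ in Example 2 is optimal. It also remains to identify classes of chains with polynomial overhead in $d$, and to evaluate overlapping candidates on the benchmarks of [1].
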